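# A Pythagorean Inequality for Nonlinear Sectorial Operators without Norm or Potential, with an Application to Systems of Equilibrium Problems and Infinitely Many Strict Pseudo-contractions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $B$ map an arbitrary real vector space into its dual, and put $d(x,y)=\langle Bx-By,x-y\rangle$. Suppose that $|\langle Bx-By,z-y\rangle|\le K(d(x,y)+d(z,y))$. We prove that solutions of the variational inequalities for $B$ over nested sets satisfy an $\ell^r$ Pythagorean inequality in $d$. The exponent and the constant depend only on $K$, but are not made explicit. The hypothesis is also necessary, once one scalar variable is adjoined and all right-hand sides are allowed. It covers operators of $p$-Laplace type that have no energy. The proof also shows that a closed bounded convex subset of a Banach space is weakly compact if it carries a bounded, uniformly monotone, angle-bounded operator. Finally, a hybrid steepest descent scheme for equilibrium problems and infinitely many strict pseudo-contractions has polynomially many $\varepsilon$-fluctuations. For this we assume a bounded domain, suitable power step sizes, and a bounded hemicontinuous sectorial operator that is uniformly monotone of power type.

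**Key–Words:** Variational inequality; Sector condition; Quasi-orthogonality; Superreflexivity; System of equilibrium problems; Strict pseudo-contraction.

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For a bifunction $F:C\times C\to\mathbb R$, write
$$EP(F)=\{x\in C: F(x,y)\ge0\ \ \forall y\in C\}.$$
A mapping $S:C\to C$ is a $\kappa$-strict pseudo-contraction, $0\le\kappa<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2\qquad\forall x,y\in C.$$
Its fixed point set is $F(S)$. Given bifunctions $F_1,\dots,F_M$ and strict pseudo-contractions $S_1,S_2,\dots$, one seeks
$$x^*\in\Omega=\bigcap_{i=1}^\infty F(S_i)\cap\bigcap_{k=1}^M EP(F_k)\quad\text{with}\quad\langle Bx^*,p-x^*\rangle\ge0\quad\forall p\in\Omega.\tag{1}$$

Marino and Xu [2] treated one nonexpansive mapping and $B=A-\gamma f$, with $A$ linear and $f$ a contraction. Tian [3], following Yamada [4], allowed a nonlinear $A$. Duan and Zhao [1] reached the system (1). With the notation of Section 2, their Corollary 17 contains the following.

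**Theorem 1** [1] *Let $\Omega\ne\emptyset$, let $A$ be $L$-Lipschitzian and $\eta$-strongly monotone, and let $f$ be a $\rho$-contraction. Assume $0<\mu<2\eta/L^2$ and $0<\gamma\rho<\mu(\eta-\mu L^2/2)$. If $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then*
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\mu\alpha_nA)W_n\Theta x_n$$
*converges strongly to the solution of (1) for $B=\mu A-\gamma f$.*

No uniform rate is possible, since a decisive constraint may occur arbitrarily late in the list. Körnlein [5] and Kohlenbach and Pinto [6] obtained rates of metastability for related schemes. A stronger form of control is to bound how often the solution moves as constraints are added. If $B=I-u$, the solutions are projections of $u$ onto nested convex sets, and Pythagoras' theorem bounds the sum of the squared moves. An energy functional gives the same kind of bound. Without an energy, the basic result is due to Feischl.

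**Theorem 2** [7] *For a bounded, uniformly inf-sup stable linear problem in Hilbert spaces, there are $c,\nu>0$ such that the solution $u$ and the nested Galerkin solutions $u_j$ satisfy*
$$\sum_{j=\ell}^{\ell+N-1}\|u_{j+1}-u_j\|^2\le cN^{1-\nu}\|u-u_\ell\|^2 .$$

In 2026 this was extended to nonlinear, strongly monotone, Lipschitzian operators; see [8, Proposition 14] and the source cited there. Its Banach space ancestor is James's $\ell^q$ estimate for bases of superreflexive spaces [9]. All these results start from a good norm. For the degenerate $p$-Laplacian, the argument of Diening and Kreuzer [10] uses the energy instead.

In this paper we use neither a norm nor an energy. Let $E$ be a real vector space, $E'$ its algebraic dual, and $B:E\to E'$. Put $d(x,y)=\langle Bx-By,x-y\rangle$. For $K\ge1$, call $B$ **$K$-sectorial** if
$$|\langle Bx-By,z-y\rangle|\le K\big(d(x,y)+d(z,y)\big)\qquad\forall x,y,z\in E.\tag{S}$$
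Taking $z=y$ shows that $B$ is monotone. For linear $B$, (S) is the usual sector condition. It is preserved by sums, positive multiples, affine substitutions and the addition of a constant functional.

We prove that (S) alone implies a Pythagorean inequality (Theorem 9), and that (S) is necessary in a precise sense (Theorem 10). The main difficulty is that no reflexivity is available: it has to be extracted from the operator. This step gives a version of the Milman–Pettis theorem without a potential (Theorem 11). We then apply the inequality to arbitrary systems of constraints, to Galerkin methods and to problem (1). Section 4 gives examples.

## 2 Preliminaries

For $K$-sectorial $B$, constants $c$ depend only on $K$ unless stated otherwise. A finite or infinite sequence $x_0,x_1,\dots$ is a **chain** for $B$ if
$$\langle Bx_i,x_j-x_i\rangle\ge0\qquad(i<j).$$
Solutions of the variational inequalities for $B$ over decreasing sets form a chain. Subsequences of chains are chains, and terms may be repeated consecutively. For $i\le j$ put
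$$h(i,j)=\langle Bx_j,x_j-x_i\rangle=d(x_i,x_j)+\langle Bx_i,x_j-x_i\rangle\ge d(x_i,x_j).$$

**Lemma 3** *Let $B$ be $K$-sectorial. There is $p=p(K)>1$ such that:*

*(i) $d(x,z)\le(2K+1)(d(x,y)+d(y,z))$;*

*(ii) $d(y+tv,y)\le t\,d(y+v,y)$ for $0\le t\le1$, and $d(y+tv,y)\le c|t|^pd(y+v,y)$ for $|t|\ge1$;*

*(iii) for each $\varepsilon\in(0,1]$ there is $c_\varepsilon=c(K,\varepsilon)$ with $|\langle Bx-By,z-y\rangle|\le\varepsilon d(x,y)+c_\varepsilon d(z,y)$.*

**Proof:** Part (i) follows from (S) and the identity
$$d(x,z)=d(x,y)+d(y,z)-\langle Bx-By,z-y\rangle-\langle Bz-By,x-y\rangle.\tag{2}$$

The function $g(t)=\langle B(y+tv),v\rangle$ is nondecreasing, and $d(y+tv,y)=t(g(t)-g(0))$. This gives the first claim of (ii). Apply (S) to the points of this line with parameters $\tau\pm a$, $\tau$, $\tau\mp2Ka$, where $a>0$. We get
$$|g(\tau\pm a)-g(\tau)|\le2K|g(\tau\mp2Ka)-g(\tau)|.$$
So enlarging an interval concentrically by the factor $1+1/K$ multiplies the increment of $g$ by at most $1+4K$. Iteration from $[0,1]$ gives the second claim.

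For (iii), replace $z$ by $y+(K/\varepsilon)(z-y)$ in (S) and use (ii). ∎

**Lemma 4** *If $B$ is $K$-sectorial, there is $c_0\ge1$ such that every chain satisfies $h(j,k)\le c_0h(i,l)$ for $i\le j\le k\le l$.*

**Proof:** For $i\le j\le k$ put $\sigma=\langle Bx_j,x_k-x_j\rangle\ge0$. By Lemma 3(iii),
$$h(i,j)+\sigma=h(i,k)+\langle Bx_j-Bx_k,x_k-x_i\rangle\le h(i,k)+\varepsilon d(x_j,x_k)+c_\varepsilon d(x_i,x_k).$$
By Lemma 3(i), $d(x_j,x_k)\le(2K+1)(h(i,j)+h(i,k))$. Take $\varepsilon=1/(4K+2)$. Then $h(i,j)$, $\sigma$ and $d(x_j,x_k)$ are at most $c\,h(i,k)$. So is $h(j,k)=\sigma+d(x_j,x_k)$. Applying these bounds successively proves the lemma. ∎

The next two lemmas need less than (S). Let $D\subset E$ be convex and let $B:D\to E'$ be monotone. Consider the condition
$$|\langle Bx-By,z-y\rangle|\le K\big(d(x,y)+d(y,z)+d(z,x)\big)\qquad\forall x,y,z\in D.\tag{A}$$
Brezis and Browder [11] call $B$ angle-bounded if $\langle Bx-By,y-z\rangle\le\sigma d(x,z)$ for some constant $\sigma$. By (2), this implies (A). Selections of subdifferentials are angle-bounded with $\sigma=1$.

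Lemma 5 is the main new ingredient. It uses Ramsey's theorem in the manner of Brunel and Sucheston [12], and Maharam's measure-preserving lift of a change of variables [13].

**Lemma 5** *Let $B:D\to E'$ be monotone, satisfy (A), and have $\sup_{x,y,z\in D}|\langle Bx,y-z\rangle|<\infty$. For every sequence $x_0,x_1,\dots$ in $D$ and every $\varepsilon>0$, there are convex combinations $u=\sum a_jx_j$, $v=\sum a_j'x_j$ and an index $k$ such that*
$$d(u,v)<\varepsilon,\qquad\Big|\sum_{j>k}(a_j-a_j')\Big|\ge\frac1{20}.$$

**Proof:** After a translation and a scaling, $x_0=0$ and $|\langle Bx,y\rangle|\le1$ on $D\times D$.

**Step 1.** We construct random convex combinations.

Fix $\delta\in(0,1)$. Choose a step function $w\ge0$ on $(0,\infty)$, vanishing outside $(0,\frac12)$, such that
$$\int w=\frac12,\qquad\int|\theta w(\theta\rho)-w(\rho)|\,d\rho\le\delta\quad\Big(\frac14\le\theta\le4\Big).\tag{3}$$
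To obtain one, take $1/(2L\rho)$ on $(e^{-L}/2,1/2)$ with $L$ large, and approximate it in $L^1$. Fix an integer $n\ge(1+\max w)^3/\delta$.

A *pattern* $P$ is a list $(a_1,\dots,a_l)$ of values of $w/n$, with $l\le n$ and one marked position $m$. There are finitely many patterns. By Ramsey's theorem, there are a subsequence $(y_j)$ of $(x_j)_{j\ge1}$ and numbers $\pi(P)\in[-1,1]$ such that
$$\Big|\Big\langle B\Big(\sum_ka_ky_{j_k}\Big),y_{j_m}\Big\rangle-\pi(P)\Big|\le\delta\qquad(j_1<\dots<j_l)\tag{4}$$
whenever $\sum a_k\le1$. For the other patterns put $\pi(P)=0$.

Let $\Phi$ be the set of smooth increasing bijections $\varphi$ of $[0,1]$ with $\frac12\le\varphi'\le2$. Let $(T_i,R_i)$, $1\le i\le n$, be independent uniform points of the unit square. Put $Y_i=y_j$ if $T_i$ is the $j$-th smallest of $T_1,\dots,T_n$. For $\varphi\in\Phi$ define
$$a_i^\varphi=\frac1n\,w\Big(\frac{R_i}{\varphi'(T_i)}\Big),\qquad u_\varphi=\sum_ia_i^\varphi Y_i .$$
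If $\sum_ia_i^\varphi>1$, put $u_\varphi=0$ instead. Thus $u_\varphi\in D$. The sum $\sum_ia_i^\varphi$ has mean $\frac12$, so this exceptional event has probability at most $4(\max w)^2/n$.

**Step 2.** There is a measurable $g_\delta$ on $(0,1)$, with $|g_\delta|\le1$, such that
$$\Big|\mathbb E\langle Bu_\varphi,u_\psi\rangle-\int_0^1g_\delta(\varphi(t))\psi'(t)\,dt\Big|\le10\delta\qquad\forall\varphi,\psi\in\Phi.\tag{5}$$

Let $P_i^\varphi$ list $a_i^\varphi$ and the nonzero $a_k^\varphi$, $k\ne i$, in order of increasing $T$, with $a_i^\varphi$ marked. By (4) and the bound on the exceptional events,
$$\Big|\mathbb E\langle Bu_\varphi,u_\psi\rangle-\sum_i\mathbb E\big[a_i^\psi\,\pi(P_i^\varphi)\big]\Big|\le9\delta .$$

The map $\Lambda_\varphi(t,\rho)=(\varphi(t),\rho/\varphi'(t))$ preserves area on $(0,1)\times(0,\infty)$ and preserves the order of first coordinates. The preimage of $Q=(0,1)\times(0,\frac12)$ lies in the unit square. Hence $\Lambda_\varphi(T_k,R_k)$ falls in any measurable subset of $Q$ with probability equal to its area, whatever $\varphi$ is.

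The pattern $P_i^\varphi$ is determined by the image of the $i$-th point and by those images of the other points that fall in $Q$. Therefore
$$\mathbb E\big[\pi(P_i^\varphi)\mid T_i=t,\ R_i=\rho\big]=G(\Lambda_\varphi(t,\rho)),$$
where $|G|\le1$ and $G$ depends on neither $\varphi$ nor $i$. With $\theta(t)=\varphi'(t)/\psi'(t)$, a change of variable gives
$$\sum_i\mathbb E\big[a_i^\psi\pi(P_i^\varphi)\big]=\int_0^1\psi'(t)\int_0^\infty\theta(t)\,w(\theta(t)\rho)\,G(\varphi(t),\rho)\,d\rho\,dt .$$
Now (3) gives (5) with $g_\delta(s)=\int w(\rho)G(s,\rho)\,d\rho$.

**Step 3.** Along a suitable sequence $\delta\to0$, we have $\mathbb E\,d(u_\varphi,u_\psi)\to0$ for all $\varphi,\psi\in\Phi$.

Choose the sequence so that $g_\delta\to g$ weak\* in $L^\infty(0,1)$. By (5),
$$\mathbb E\,d(u_\varphi,u_\psi)\to\Delta(\varphi,\psi):=\int_0^1\big(g(\varphi)-g(\psi)\big)(\varphi'-\psi')\,dt .$$
Apply (A) to $u_\varphi,u_{\rm id},u_\psi$, take expectations and pass to the limit:
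$$\Big|\int_0^1\big(g(\varphi)-g(t)\big)(\psi'-1)\,dt\Big|\le K\big(\Delta(\varphi,{\rm id})+\Delta(\psi,{\rm id})+\Delta(\varphi,\psi)\big).\tag{6}$$

Choose $\xi,\zeta\in C_c^\infty(0,1)$ with $|\xi'|,|\zeta'|\le\frac12$ and $\int\xi\zeta'\ne0$. For $0<s<s+m<1$, use (6) with
$$\varphi(t)=t+m\,\xi\Big(\frac{t-s}m\Big),\qquad\psi(t)=t+m\,\zeta\Big(\frac{t-s}m\Big).$$
All the integrals are linear in $g$, and changing $s$ amounts to translating $g$. Averaging in $s$ therefore shows that these inequalities hold for every mollification $\tilde g$ of $g$, away from the endpoints.

For $\tilde g$, Taylor's formula shows that the left side of (6) equals
$$m^2\Big|\tilde g'(s)\int\xi\zeta'\Big|+O(m^3).$$
The right side is $O(m^3)$, because $\int\chi\chi'=0$ for $\chi=\xi,\ \zeta,\ \xi-\zeta$. Letting $m\to0$ gives $\tilde g'(s)=0$. So $g$ is constant almost everywhere, and $\Delta\equiv0$.

**Step 4.** We choose $u$ and $v$.

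Take $\varphi(t)=t+t(1-t)/2$, so that $\varphi(\frac12)=\frac58$. The random variable
$$Z=\sum_{T_i>1/2}(a_i^{\rm id}-a_i^\varphi)$$
has mean $\frac1{16}$ and variance at most $\delta$. By Step 3 and the inequalities of Markov and Chebyshev, for small $\delta$ some outcome has $Z\ge\frac1{20}$, $d(u_{\rm id},u_\varphi)<\varepsilon$, and neither exceptional event. The $Y_i$ with $T_i>\frac12$ are the last of $y_1,\dots,y_n$. So $u=u_{\rm id}$ and $v=u_\varphi$ have the required properties, with the unused mass placed on $x_0=0$. ∎

**Lemma 6** *Let $B$ and $D$ be as in Lemma 5. Let $f_i\in E'$ satisfy*
$$\sup\{|f_i(u-v)|:\ i\ge0,\ u,v\in D,\ d(u,v)<\varepsilon\}\to0\qquad(\varepsilon\to0).$$
*If $x_j\in D$ and the finite limits $\ell_+=\lim_i\lim_jf_i(x_j)$ and $\ell_-=\lim_j\lim_if_i(x_j)$ exist, then $\ell_+=\ell_-$.*

**Proof:** Fix $\tau>0$. Choosing indices alternately, pass to subsequences such that $f_i(x_j)$ is within $\tau$ of $\ell_+$ for $j>i$, and within $\tau$ of $\ell_-$ for $j\le i$. Lemma 5 gives $u,v,k$ with $d(u,v)$ arbitrarily small and
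$$|f_k(u-v)|\ge|\ell_+-\ell_-|/20-2\tau .$$
Hence $|\ell_+-\ell_-|\le40\tau$. ∎

For problem (1), each bifunction is assumed to vanish on the diagonal, to satisfy $F(x,y)+F(y,x)\le0$, to be upper hemicontinuous in $x$, and to be convex and lower semicontinuous in $y$. Its resolvent $T^F_\lambda x$, $\lambda>0$, is the point $z\in C$ with
$$F(z,y)+\lambda^{-1}\langle y-z,z-x\rangle\ge0\qquad\forall y\in C.$$
Fix $\lambda_1,\dots,\lambda_M>0$, $M\ge1$, and put $\Theta=T^{F_M}_{\lambda_M}\cdots T^{F_1}_{\lambda_1}$. If $S_i$ is $\kappa_i$-strict, put $S_i'=\theta_iI+(1-\theta_i)S_i$ with $\theta_i\in[\kappa_i,1)$. For $0<t_i\le b<1$ define
$$U_{n,n+1}=I,\qquad U_{n,i}=t_iS_i'U_{n,i+1}+(1-t_i)I,\qquad W_n=U_{n,1}.$$

**Lemma 7** [14, 15, 16] *The resolvent $T^F_\lambda:H\to C$ is well defined and firmly nonexpansive, with fixed point set $EP(F)$. Each $W_n$ is nonexpansive, and $\|W_{n+1}x-W_nx\|\le b^{n+1}\operatorname{diam}C$. If $\bigcap F(S_i)\neq\emptyset$, then $W=\lim W_n$ exists pointwise and $F(W)=\bigcap F(S_i)$.*

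**Lemma 8** *(i) [17] A bounded subset $D$ of a Banach space $X$ is relatively weakly compact if and only if the two iterated limits of $f_i(x_j)$ agree whenever they exist, for $x_j\in D$ and $\|f_i\|_{X^*}\le1$.*

*(ii) [18] The variational inequality for a monotone hemicontinuous operator over a nonempty closed bounded convex subset of $H$ has a solution.*

## 3 Main result and its proof

**Theorem 9** *For every $K\ge1$ there are $\nu\in(0,1)$, $r\ge1$ and $c<\infty$ with the following property. For every real vector space $E$, every $K$-sectorial $B:E\to E'$ and every chain $x_0,\dots,x_N$,*
$$\sum_{j=1}^Nh(j-1,j)\le cN^{1-\nu}h(0,N)\tag{7}$$
*and*
$$\sum_{j=1}^Nd(x_{j-1},x_j)^r\le\sum_{j=1}^Nh(j-1,j)^r\le c\,\langle Bx_N,x_N-x_0\rangle^r.\tag{8}$$

**Proof:** We first prove a qualitative bound. It then improves itself by submultiplicativity, as in James [9].

**Step 1.** For each $\varepsilon>0$ there is $n(\varepsilon,K)$ such that a chain with $h(0,N)\le1$ has at most $n(\varepsilon,K)$ steps with $h(j-1,j)\ge\varepsilon$.

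Suppose not. Keep the right endpoints of the large steps and use Lemma 4. For each $n$ we obtain a $K$-sectorial $B_n$ on a space $E_n$, and a chain $z_0^n,\dots,z_n^n$, with
$$\varepsilon':=\varepsilon/c_0\le h(i,j)\le c_0\qquad(i<j).$$
Translate so that $z_0^n=0$, and put $z_j^n=0$ for $j>n$. Let $d_n$ be the distance of $B_n$, and set
$$\widetilde E=\Big\{(v_n)\in\prod E_n:\ \sup_nd_n(v_n,0)<\infty\Big\}.$$
Lemma 3(i) and (ii) show that $\widetilde E$ is closed under midpoints and scalar multiples. So it is a vector space. Fix a free ultrafilter $\mathcal U$ and define
$$\langle\widetilde Bx,v\rangle=\lim_{\mathcal U}\langle B_nx_n-B_n0,v_n\rangle .$$
This limit is finite by (S). The operator $\widetilde B$ is $K$-sectorial and $\widetilde B0=0$. Write $d$ for its distance. The points $z_j=(z_j^n)_n$ belong to $\widetilde E$ and satisfy $d(z_j,0)\le c_0$.

Let $D$ be their convex hull. For $x=\sum a_jz_j\in D$, Lemma 3(iii) gives
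$$d(x,0)=\sum_ja_j\langle\widetilde Bx,z_j\rangle\le\tfrac12d(x,0)+c .$$
Thus $d$ is bounded on $D\times D$, and by (S) so is $\langle\widetilde Bx,y\rangle$. For $u,v\in D$ and $\tau\in(0,1]$, Lemma 3(iii) also gives
$$|\langle\widetilde Bz_i,u-v\rangle|\le|\langle\widetilde Bz_i-\widetilde Bv,u-v\rangle|+|\langle\widetilde B0-\widetilde Bv,u-v\rangle|\le c\tau+2c_\tau d(u,v).$$
So Lemma 6 applies to $f_i=\widetilde Bz_i$.

Put $m_j=\lim_{\mathcal U}\langle B_n0,z_j^n\rangle\in[0,c_0]$ and $\sigma(i,j)=f_i(z_j)+m_j$. The chain inequalities give
$$\sigma(i,j)\ge\sigma(i,i)\quad(j>i),\qquad\sigma(i,j)\le\sigma(i,i)-\varepsilon'\quad(j<i).$$
Pass to a subsequence along which $m_j$, $\sigma(j,j)$ and both iterated limits of $\sigma$ converge. The two iterated limits of $f_i(z_j)$ then differ by at least $\varepsilon'$. This contradicts Lemma 6.

**Step 2.** Inequality (7) holds.

Choose an integer $J\ge\max\{4,\,4c_0\,n(\frac14,K)\}$. Apply Step 1 to a positive multiple of $B$, and use Lemma 4 for the large steps. Every chain with $J$ steps then satisfies
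$$\sum_{j=1}^Jh(j-1,j)\le\Big(\frac J4+c_0\,n(\tfrac14,K)\Big)h(0,J)\le\frac J2\,h(0,J).$$
If $h(0,J)=0$, this follows from Lemma 4 alone.

Apply this to consecutive blocks of $J$ steps, and then to the chain of their endpoints. By induction, a chain with $J^k$ steps satisfies the same bound with factor $(J/2)^k$. Any chain can be padded to such a length by repeating its last term. This gives (7) with $c=J/2$ and $\nu=\log2/\log J$.

**Step 3.** Inequality (8) holds.

Let $h_1\ge h_2\ge\cdots$ be the numbers $h(j-1,j)$ in decreasing order. The endpoints of the $k$ largest steps, together with $x_0$ and $x_N$, form a chain with at most $3k$ steps. By (7),
$$kh_k\le c(3k)^{1-\nu}h(0,N).$$
Hence $h_k\le3c\,k^{-\nu}h(0,N)$. Take $r=2/\nu$ and sum over $k$. ∎

The next theorem shows that (S) is the exact hypothesis. It also shows that a Céa-type estimate for three points implies the inequality for chains of every length.

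**Theorem 10** *Let $B:E\to E'$ be monotone, and define $\widehat B(x,t)=(Bx,t)$ on $E\times\mathbb R$. The following are equivalent.*

*(a) $B$ is $K$-sectorial for some $K$.*

*(b) There are $r,c$ such that (8) holds for all chains of all operators $\widehat B-\ell$, $\ell\in(E\times\mathbb R)'$.*

*(c) There is $c\ge1$ such that all three-term chains of these operators satisfy $h(0,1)+h(1,2)\le c\,h(0,2)$.*

**Proof:** If $B$ is $K$-sectorial, so is $\widehat B-\ell$. Thus (a) implies (b), and (b) plainly implies (c).

Assume (c). Given $x,y,z$, put $\beta=\langle Bx-By,z-y\rangle$. Choose reals $s,t$ with $|s|=|t|$ and $st=-\beta$. The points $(x,s),(y,0),(z,t)$ form a chain for $\widehat B-\widehat B(x,s)$. So
$$d(x,y)+d(y,z)+2|\beta|\le c\big(d(x,z)+4\max\{\beta,0\}\big).\tag{9}$$

First take $x=y+a_1v$ and $z=y+(a_1+a_2)v$, where $a_1>0$ and $a_2=a_1/(2c)$. Let $b_1,b_2$ be the increments of $t\mapsto\langle B(y+tv),v\rangle$ over the two adjacent intervals. Then (9) gives
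$$(a_1+a_2)b_2\le c\big(a_2b_2+4b_1(a_1+a_2)\big),$$
whence $b_2\le8cb_1$. The same holds with $-v$ in place of $v$. The iteration used for Lemma 3(ii) now yields $d(y-v,y)\le c'd(y+v,y)$, with $c'\ge1$ depending only on $c$.

Now let $x,y,z$ be arbitrary. Choose $z'=y\pm(z-y)$ so that $\langle Bx-By,z'-y\rangle=|\beta|$. Then
$$\beta':=\langle Bx-Bz',y-z'\rangle=d(z',y)-|\beta| .$$
If $\beta'<0$, then (9) for the triple $x,z',y$ gives $|\beta'|\le c\,d(x,y)$. In either case,
$$|\beta|\le c\,d(x,y)+d(z',y)\le c\,d(x,y)+c'd(z,y).\qquad∎$$

On a subset of a Banach space, call $B$ uniformly monotone if $\inf\{d(x,y):\|x-y\|\ge\varepsilon\}>0$ for each $\varepsilon>0$. Results of the following kind are known for uniformly convex functions; see Raja [19]. Here no potential is needed.

**Theorem 11** *Let $D$ be a closed bounded convex subset of a Banach space $X$. If some bounded, uniformly monotone $B:D\to X^*$ satisfies (A), then $D$ is weakly compact. Moreover, $X$ is superreflexive if and only if its closed unit ball carries such an operator.*

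**Proof:** By uniform monotonicity, any sequence in the dual unit ball satisfies the hypothesis of Lemma 6. Lemma 8(i) gives the first claim.

Suppose that the unit ball carries such a $B$. For each point $x$ of the unit ball of an ultrapower $X_{\mathcal U}$, choose a representative $(x_n)$ in the unit ball of $X$. Put $\langle B_{\mathcal U}x,v\rangle=\lim_{\mathcal U}\langle Bx_n,v_n\rangle$. This operator has the same properties. So every ultrapower is reflexive, and $X$ is superreflexive.

Conversely, a superreflexive space has an equivalent uniformly convex norm $|\cdot|$ by Enflo's theorem [20]. Any selection of the subdifferential of $|\cdot|^2$ is angle-bounded, and is bounded and uniformly monotone on bounded sets. ∎

**Corollary 12** *Let $B:E\to E'$ be $K$-sectorial.*

*(i) Let $(\Omega_\gamma)_{\gamma\in\Gamma}$ be any family of sets with a common point $p$. Let $\Gamma_0\subset\Gamma_1\subset\cdots\subset\Gamma$, and suppose that $x_j$ solves the variational inequality for $B$ over $\bigcap_{\gamma\in\Gamma_j}\Omega_\gamma$. Then*
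$$\sum_jd(x_j,x_{j+1})^r\le c\,\langle Bp,p-x_0\rangle^r .$$

*(ii) Let $Bu=0$ and let $E_0\subset E_1\subset\cdots$ be subspaces. Suppose that $u_j\in E_j$ and that $Bu_j$ vanishes on $E_j$. Then for every $\ell$,*
$$\sum_{j\ge\ell}d(u_j,u_{j+1})^r\le c\,d(u,u_\ell)^r,\qquad\sum_{j=\ell}^{\ell+N-1}d(u_j,u_{j+1})\le cN^{1-\nu}d(u,u_\ell).$$

*(iii) In (ii), suppose that estimators $e_j\ge0$ satisfy $d(u,u_j)\le c_1e_j$ and $e_{j+1}\le\theta e_j+c_1d(u_j,u_{j+1})$, with $0\le\theta<1$. Then $e_j\to0$ geometrically.*

**Proof:** For (i), apply Theorem 9 to the chain $x_0,\dots,x_N,p$. For (ii), apply it to $u,u_{\ell+N},\dots,u_\ell$, noting that $\langle Bu_\ell,u_\ell-u\rangle=d(u,u_\ell)$.

For (iii) we use tail summability, as in [7]. Minkowski's inequality and (ii) give $\Sigma_\ell:=\sum_{j\ge\ell}e_j^r\le c_2e_\ell^r$, with $c_2$ independent of $\ell$. Hence $\Sigma_{\ell+1}\le(1-1/c_2)\Sigma_\ell$. ∎

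We return to problem (1) and to the scheme of Theorem 1, with $f=0$ and $\mu=1$. The operator need not be Lipschitzian or strongly monotone.

**Theorem 13** *Let $C$ be bounded, with diameter $R$, and let $\Omega\ne\emptyset$. Let $B:H\to H$ be hemicontinuous and $K$-sectorial. Suppose that, for some $s\ge2$ and $\eta,\Lambda>0$,*
$$\|Bx\|\le\Lambda,\qquad d(x,y)\ge\eta\|x-y\|^s\qquad(x,y\in C).$$
*Let $0<a<1/(s-1)$, $\alpha_n=n^{-a}$, $x_1\in C$, and*
$$y_n=W_n\Theta x_n,\qquad x_{n+1}=y_n-\alpha_nBy_n .$$
*Then $x_n$ converges strongly to the solution of (1). Moreover, there are $q=q(K,s,a)$ and $c=c(K,s,a,\eta,\Lambda,R,b)$ such that*
$$\sum_k\|x_{n_{k+1}}-x_{n_k}\|^q\le c\qquad\text{for all }n_1<n_2<\cdots.\tag{10}$$
*In particular, the sequence has at most $c\varepsilon^{-q}$ fluctuations of size $\varepsilon$, uniformly in $H$, $M$, the $F_k$ and the $S_i$.*

**Proof:** As in [4], we compare the iterates with an implicit scheme. Put $V=W\Theta:H\to C$, which is nonexpansive. If $Vx=x$ and $p\in\Omega$, then $\|\Theta x-p\|=\|x-p\|$. Firm nonexpansiveness forces each resolvent to fix $x$, and then $Wx=x$. Thus $F(V)=\Omega$.

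**Step 1.** The implicit points form a chain.

By Lemma 8(ii), there is $z_n\in C$ with
$$\langle z_n-Vz_n+\alpha_nBz_n,\ y-z_n\rangle\ge0\qquad\forall y\in C.\tag{11}$$
Taking $y=Vz_n$ gives $\|z_n-Vz_n\|\le\alpha_n\Lambda$. For $n<m$, add (11) at $n$ with $y=z_m$ to (11) at $m$ with $y=z_n$. Since $I-V$ is monotone,
$$(\alpha_n-\alpha_m)\langle Bz_n,z_m-z_n\rangle\ge\alpha_md(z_n,z_m).$$
So $(z_n)$ is a chain, and $\eta\|z_{n+1}-z_n\|^{s-1}\le\Lambda/n$. By Theorem 9,
$$\sum_k\|z_{n_{k+1}}-z_{n_k}\|^{sr}\le c\,(\Lambda R/\eta)^r.\tag{12}$$

In particular, $z_n$ converges to some $x^*\in F(V)=\Omega$. For $p\in\Omega$, (11) and monotonicity give $\langle Bp,p-z_n\rangle\ge0$. Hence $\langle Bp,p-x^*\rangle\ge0$. By Minty's lemma $x^*$ solves (1), and uniform monotonicity gives uniqueness.

**Step 2.** The iterates follow $z_n$ at a power rate.

Put $e_n=\|y_n-Vz_n\|\le R$. By (11) with $y=y_n$,
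$$e_n^2\ge\|y_n-z_n\|^2-2\alpha_n\langle Bz_n,y_n-z_n\rangle .$$
Therefore
$$\|Vx_{n+1}-Vz_n\|^2\le\|y_n-z_n-\alpha_nBy_n\|^2\le e_n^2-2\alpha_nd(y_n,z_n)+\alpha_n^2\Lambda^2 .$$
We also have $\|y_n-z_n\|^s\ge2^{1-s}e_n^s-(\alpha_n\Lambda)^s$ and
$$e_{n+1}\le\|Vx_{n+1}-Vz_n\|+\|z_{n+1}-z_n\|+Rb^n/(1-b).$$
With $\kappa=\min\{a,\frac1{s-1}-a\}$, these inequalities give positive constants $c_1,c_2$ such that
$$e_{n+1}^2\le e_n^2-c_1n^{-a}e_n^s+c_2n^{-a-\kappa}.\tag{13}$$

Choose $0<\delta\le\frac14$ with $s\delta\le\kappa$ and $a+s\delta<1$. Choose $n_0$ so that
$$\tfrac12c_12^{-s/2}n^{-a-s\delta}\ge n^{-1-2\delta}\qquad(n\ge n_0).$$
Take $L\ge\max\{1,\,5c_2,\,R^2n_0^{2\delta}\}$ with $\frac12c_1(L/2)^{s/2}\ge c_2$. We claim that $e_n^2\le Ln^{-2\delta}$. This is clear for $n\le n_0$. Suppose that it holds for some $n\ge n_0$.

If $e_n^2\le\frac12Ln^{-2\delta}$, then (13) gives $e_{n+1}^2\le\frac7{10}Ln^{-2\delta}$. Otherwise it gives $e_{n+1}^2\le Ln^{-2\delta}-Ln^{-1-2\delta}$. Both bounds are at most $L(n+1)^{-2\delta}$, which proves the claim.

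**Step 3.** Conclusion.

We have $\|x_{n+1}-z_n\|\le e_n+2\alpha_n\Lambda\le cn^{-\delta}$. Hence $x_n\to x^*$. These errors are $q$-summable for $q=\max\{sr,2/\delta\}$, and together with (12) this proves (10). ∎

**Remark 14** Step 1 of Theorem 9 uses an ultrafilter, so the proof gives no numerical upper bound for $r(K)$. Example 17 shows that $r(K)\ge2K$. The optimal exponent is not determined here.

## 4 Examples

**Example 15** (Operators without an energy.) Let $1<p<\infty$. Suppose that a mapping $a$ of a Hilbert space into itself satisfies, for $\xi\ne\zeta$,
$$\langle a(\xi)-a(\zeta),\xi-\zeta\rangle\ge\lambda(|\xi|+|\zeta|)^{p-2}|\xi-\zeta|^2,$$
$$|a(\xi)-a(\zeta)|\le\lambda'(|\xi|+|\zeta|)^{p-2}|\xi-\zeta| ,$$
where $0<\lambda\le\lambda'$. As in [10], introduce the increasing function $\omega(t)=(|\zeta|+t)^{p-2}t$. The numbers $|\xi|+|\zeta|$ and $|\zeta|+|\xi-\zeta|$ agree within a factor $2$, and
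$$\omega(t)t'\le\omega(t)t+\omega(t')t' .$$
So $a$ is $K$-sectorial with $K=4^{|p-2|}\lambda'/\lambda$.

Condition (S) can be integrated. Let $a(x,\cdot)$ depend measurably on $x$ and satisfy these bounds uniformly, with $a(\cdot,0)\in L^{p'}$. Then $u\mapsto-\operatorname{div}a(x,\nabla u)-f$, with $f\in W^{-1,p'}$, is $K$-sectorial on $W_0^{1,p}$. Corollary 12 thus gives quasi-orthogonality for these operators in their natural distance, with no energy.

A concrete choice is $a(\xi)=|\xi|^{p-2}(\xi+S\xi)$, where $S\ne0$ is skew and has small norm. It has no potential. It is not strongly monotone for $p>2$, and not Lipschitzian for $p<2$. On $H$ it satisfies the assumptions of Theorem 13 with $s=\max\{p,2\}$.

**Example 16** (Condition (A) cannot be dropped from Theorem 11.) Let
$$D=\{x\in c_0:\ 1\ge x_1\ge x_2\ge\dots\ge0\},\qquad(Bx)_k=x_k^2-x_{k+1}^2 .$$
Then $\|Bx\|_{\ell^1}\le1$. For $x,y\in D$ put $w=x-y$ and $s=x+y$. Summation by parts gives
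$$2d(x,y)=s_1w_1^2+\sum_ks_{k+1}(w_k-w_{k+1})^2+\sum_k(s_k-s_{k+1})w_k^2 .$$
Since $|w_k-w_{k+1}|\le s_k-s_{k+1}$, we have $|w_k|^3-|w_{k+1}|^3\le3(s_k-s_{k+1})w_k^2$. Summing over a tail yields
$$d(x,y)\ge\tfrac16\|x-y\|_\infty^3 .$$
So $B$ is bounded and uniformly monotone, although $D$ is not weakly compact. The points $x^{(n)}=(1,\dots,1,0,\dots)$, with $n$ ones, form an infinite chain with $h(i,j)=1$ for all $i<j$.

**Example 17** (The exponent must grow with $K$.) We use the classical power weights of Helson and Szegő [21]. Regard the Hardy space $H^2$ of the upper half-plane as a real Hilbert space. For $0<a<\frac12$ and $0\le t\le1$, put
$$Bx=e^{-i\pi a}x,\qquad x_t(z)=e^{i\pi a}\big((z-t)^{-a}-z^{-a}\big).$$
If $\cos\pi a=1/(2K)$, then $B$ is $K$-sectorial.

For $s<t$, the boundary values of $Bx_s$ are real on $(s,\infty)$, and those of $x_t-x_s$ are real on $(-\infty,s)$. In $H^2$ we have $\langle u,v\rangle=2\int\operatorname{Im}u\,\operatorname{Im}v$. So $\langle Bx_s,x_t-x_s\rangle=0$, and $(x_{j/N})_{j=0}^N$ is a chain.

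By scaling, $d(x_s,x_t)$ is a fixed positive multiple of $|t-s|^{1-2a}$. Hence (8) can hold for all $N$ only if
$$r\ge\frac1{1-2a}=\frac{\pi}{2\arcsin(1/(2K))}\ge2K .$$

## References

[1] P. Duan, J. Zhao, A general iterative algorithm for system of equilibrium problems and infinitely many strict pseudo-contractions.

[2] G. Marino, H. K. Xu, A general iterative method for nonexpansive mappings in Hilbert spaces, *J. Math. Anal. Appl.*, 318, 2006, pp. 43–52.

[3] M. Tian, A general iterative algorithm for nonexpansive mappings in Hilbert spaces, *Nonlinear Anal.*, 73, 2010, pp. 689–694.

[4] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, *Stud. Comput. Math.*, 8, 2001, pp. 473–504.

[5] D. Körnlein, Quantitative strong convergence for the hybrid steepest descent method, arXiv:1610.00517.

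[6] U. Kohlenbach, P. Pinto, Quantitative translations for viscosity approximation methods in hyperbolic spaces, arXiv:2102.03981.

[7] M. Feischl, Inf-sup stability implies quasi-orthogonality, arXiv:2008.12198.

[8] Stability of residual-based error estimators for quasilinear PDEs beyond lowest-order FEM, arXiv:2612.36914.

[9] R. C. James, Super-reflexive spaces with bases, *Pacific J. Math.*, 41, 1972, pp. 409–419.

[10] L. Diening, C. Kreuzer, Linear convergence of an adaptive finite element method for the $p$-Laplacian equation, *SIAM J. Numer. Anal.*, 46, 2008, pp. 614–638.

[11] H. Brezis, F. E. Browder, Nonlinear integral equations and systems of Hammerstein type, *Adv. Math.*, 18, 1975, pp. 115–147.

[12] A. Brunel, L. Sucheston, On B-convex Banach spaces, *Math. Systems Theory*, 7, 1974, pp. 294–299.

[13] D. Maharam, Incompressible transformations, *Fund. Math.*, 56, 1964, pp. 35–50.

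[14] P. L. Combettes, S. A. Hirstoaga, Equilibrium programming in Hilbert spaces, *J. Nonlinear Convex Anal.*, 6, 2005, pp. 117–136.

[15] F. E. Browder, W. V. Petryshyn, Construction of fixed points of nonlinear mappings in Hilbert space, *J. Math. Anal. Appl.*, 20, 1967, pp. 197–228.

[16] K. Shimoji, W. Takahashi, Strong convergence to common fixed points of infinite nonexpansive mappings and applications, *Taiwanese J. Math.*, 5, 2001, pp. 387–404.

[17] A. Grothendieck, Critères de compacité dans les espaces fonctionnels généraux, *Amer. J. Math.*, 74, 1952, pp. 168–186.

[18] F. E. Browder, Nonlinear monotone operators and convex sets in Banach spaces, *Bull. Amer. Math. Soc.*, 71, 1965, pp. 780–785.

[19] M. Raja, Finitely dentable functions, operators and sets, *J. Convex Anal.*, 15, 2008, pp. 219–233.

[20] P. Enflo, Banach spaces which can be given an equivalent uniformly convex norm, *Israel J. Math.*, 13, 1972, pp. 281–288.

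[21] H. Helson, G. Szegő, A problem in prediction theory, *Ann. Mat. Pura Appl.*, 51, 1960, pp. 107–138.
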